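\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On Irregular Stochastic Linear Quadratic Control:\\ Finite-Gain Feedback for a Time-Invariant Last Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In irregular linear quadratic (LQ) control, the optimal controller has to meet a terminal constraint, and the known feedback solutions do so with a gain that blows up. We determine when the blow-up can be avoided by any controller, linear or not. We treat time-invariant problems with one Brownian motion whose last optimization layer imposes $x(T)=0$. The noise may depend on both the state and the control, provided that the diffusion pair of the last layer has no uncontrollable nonzero imaginary eigenvalue. A test with at most $n(n+1)/2$ layers, where $n$ is the state dimension, decides between two alternatives. If it succeeds, every bounded set of initial states has a bounded optimal feedback which is H\"older continuous in the state with every exponent below one. If it fails, then outside a proper subspace of initial states no optimal control, open-loop or closed-loop, obeys a linear growth bound. Unlike the test for open-loop solvability, this is not a rank condition. In a family of examples with a matrix parameter, the problem is open-loop solvable whenever the matrix is invertible, and it then has a finite-gain solution exactly when the matrix has no real eigenvalue in $(-\infty,1/2]$.
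\end{abstract}

\begin{IEEEkeywords}
Irregular LQ control; Control-dependent noise; Bounded feedback; Null controllability; Closed-loop solvability.
\end{IEEEkeywords}

\section{Introduction}

We study the time-invariant It\^o system
\begin{equation}\label{sys}
dx=(Ax+Bu)dt+(\bar Ax+\bar Bu)dw,\qquad x(t_0)=x_0,
\end{equation}
with $x\in\RR^n$, $u\in\RR^m$ and a scalar Brownian motion $w$. The cost is
\begin{equation}\label{cost}
J(t_0,x_0;u)=E\int_{t_0}^T(x'Qx+u'Ru)dt+Ex'(T)Hx(T),
\end{equation}
where the symmetric weights may be indefinite. Admissible controls are adapted and square integrable, and $V(t_0,x_0)$ is the infimum of $J$ over them.

\medskip
\textbf{Problem (Finite-gain LQ):} Given $r>0$, find a bounded feedback $u=f(t,x)$, uniformly continuous in $x$, which is optimal for all $|x_0|\le r$.
\medskip

The background of this problem is as follows.
\begin{itemize}
\item A regular solution of the generalized Riccati equation gives an optimal linear feedback \cite{rami}. Sun, Li and Yong \cite{sly} proved that regularity is equivalent to the existence of an optimal square integrable gain, and that open-loop solvability is strictly weaker. For a recent description of the value in degenerate problems, see \cite{zym}.
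\item Zhang and Xu \cite{zx} approached the irregular case by optimizing in layers. Their procedure ends with a regular Riccati solution that has a modified terminal value, and the remaining control entries must achieve a constraint $Mx(T)=0$. They design these entries under a full row rank condition on the diffusion, with a closed-loop gain containing $1/(t-T)$. Wang, Sun and Yong \cite{wsy} also represent open-loop optimal controls by gains that need not be square integrable.
\item After the work of Peng \cite{peng} and Goreac \cite{goreac}, L\"u and Wang \cite{lw} found a rank test for achieving $x(T)=0$ with square integrable controls. Their feedback, like the prescribed-time designs of \cite{lk}, uses unbounded gains. Without noise this is unnecessary, since controllable linear systems can be stabilized in finite time by continuous feedback \cite{bb}. With noise, almost sure bounds and targets have been described through partial differential equations and inequalities \cite{bc,st}, which do not give a finite test on the coefficients.
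\end{itemize}

Thus square integrable linear gains exclude the irregular problems, while singular gains amplify measurement errors without bound. To our knowledge, it has not been determined which irregular problems with control-dependent noise can be solved by a feedback without this defect. We consider the following outcome of the layer procedure.

\begin{assumption}\label{a1}
There is a constant symmetric matrix $P$ for which $\Upsilon=R+\bar B'P\bar B$ and $\Gamma=B'P+\bar B'P\bar A$ satisfy
\[
\Upsilon\ge0,\qquad Range(\Gamma)\subseteq Range(\Upsilon),\qquad A'P+PA+\bar A'P\bar A+Q=\Gamma'\Upsilon^\dag\Gamma .
\]
Moreover, $M=H-P>0$ and $V(t_0,x_0)=x_0'Px_0$ for all $x_0$.
\end{assumption}

Completion of squares gives
\[
J=x_0'Px_0+E\int_{t_0}^T(u+\Upsilon^\dag\Gamma x)'\Upsilon(u+\Upsilon^\dag\Gamma x)dt+Ex'(T)Mx(T).
\]
Let the columns of $G_0$ be an orthonormal basis of $\ker\Upsilon$. Then $u$ is optimal if and only if
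\begin{equation}\label{opt}
u=-\Upsilon^\dag\Gamma x+G_0z\quad\text{and}\quad x(T)=0 .
\end{equation}
The free entries $z$ act through the \emph{last-layer system}
\begin{equation}\label{last}
dx=(Fx+Gz)dt+(Cx+Dz)dw,
\end{equation}
where $F=A-B\Upsilon^\dag\Gamma$, $G=BG_0$, $C=\bar A-\bar B\Upsilon^\dag\Gamma$ and $D=\bar BG_0$. No square integrable linear gain achieves (\ref{opt}) from $x_0\ne0$, so the problem is irregular. Every null controllable system (\ref{last}) occurs in this way, with $Q=P=0$, $R=0$ and $H=I$.

Example: Take the cost $E[x_1(T)^2+x_2(T)^2]$ and the system
\[
dx_1=\gamma u_2dt+x_2dw,\qquad dx_2=u_1dt+u_2dw .
\]
For every $\gamma\ne0$, the cost zero is attained from all initial states. We will see that a finite-gain solution exists for $\gamma>1/2$ and for no other nonzero $\gamma$.

Our main result, Theorem \ref{main}, is a finite necessary and sufficient test for finite-gain solvability under Assumption \ref{a1} and the spectral Assumption \ref{a2} below. Three features separate it from the mean-square theory. Firstly, its layers are cones rather than subspaces, and it contains a quadratic term which produces the threshold $1/2$. Secondly, failure excludes all controls of linear growth, including those that observe $w$. Thirdly, success yields a nonlinear feedback and a deterministic bound on the state. Time-varying last layers and necessity for singular $M$ are not treated.

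Section II contains the preliminaries, and Section III states the test. Section IV proves its necessity, and Section V constructs the feedback. Examples and conclusions follow in Sections VI and VII.

Notation: A prime denotes transposition, without conjugation, and $\dag$ the Moore--Penrose inverse. For a subspace $N$, $\Pi_N$ is the orthogonal projection and $N_\CC$ the complexification. A \emph{cone} is a closed semialgebraic subset of $\RR^n$ that contains $0$ and is invariant under multiplication by all real numbers. The letters $a,c$ denote positive constants that may change from line to line.

\section{Definitions and Preliminaries}

\begin{definition}
The LQ problem is \emph{finite-gain solvable} if for each $r>0$ there is a bounded continuous $f:[t_0,T]\times\RR^n\to\RR^m$ with the following properties. It is uniformly continuous in $x$, uniformly in $t$. For $|x_0|\le r$, system (\ref{sys}) with $u=f(t,x)$ has a unique strong solution, and the resulting control is optimal.
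\end{definition}

\begin{assumption}\label{a2}
$\operatorname{rank}[\,C-i\omega I\ \ D\,]=n$ for every real $\omega\ne0$.
\end{assumption}

This holds if $(C,D)$ is controllable, if $C$ has real spectrum, or if $Range(C)\subseteq Range(D)$. In particular, it covers the full row rank condition of \cite{zx}.

\begin{lemma}\label{bounded}
If an admissible solution of (\ref{last}) has $x(T)=0$ and $|z|\le c(1+|x|)$, then $x$ and $z$ are bounded by a deterministic constant depending only on $c,F,G$ and $T-t_0$.
\end{lemma}

\emph{Proof.} We have $x(s)=-E[\int_s^T(Fx+Gz)d\tau\,|\,\mathcal F_s]$. For fixed $t$, the function $g(s)=E[\,|x(s)|\,|\,\mathcal F_t]$ therefore satisfies $g(s)\le c\int_s^T(1+g)d\tau$ on $[t,T]$. Gronwall's inequality bounds $g(t)=|x(t)|$. \done

Hence a feedback of linear growth can be optimal only on a bounded set. This explains the radius $r$ in the definition.

For comparison, we recall the mean-square test.

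\begin{lemma}[{\cite[Theorem 3]{lw}}]\label{ltwo}
Put $\mathcal V_0=\RR^n$, and let $\mathcal V_{j+1}$ consist of the $p\in\mathcal V_j$ for which some $q\in\mathcal V_j$ satisfies $G'p+D'q=0$ and $F'p+C'q\in\mathcal V_j$. Every initial state of (\ref{last}) can be steered to $x(T)=0$ by a square integrable control if and only if $\mathcal V_n=\{0\}$.
\end{lemma}

We use three standard facts of real algebraic geometry \cite{bcr}.
\begin{itemize}
\item[(F1)] Sets defined by polynomial inequalities and real quantifiers are semialgebraic, and the quantifiers can be eliminated effectively. Semialgebraic families of nonempty sets have semialgebraic selections.
\item[(F2)] A semialgebraic set has a dense open subset on which it is locally a $C^2$ manifold and on which a given semialgebraic map is continuous. The relative boundary of a semialgebraic subset is nowhere dense. A nowhere dense semialgebraic subset has smaller dimension.
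\item[(F3)] A real-valued semialgebraic function of $\Lambda$ is bounded by a power of $\Lambda$ for large $\Lambda$.
\end{itemize}

The next lemma is a version of the tangency condition in \cite{bc,st}, with an auxiliary parameter.

\begin{lemma}\label{maxp}
Let $(x,z)$ be an essentially bounded solution of (\ref{last}) on $[t_0,\infty)$, with $|z|\le\bar z$. Let $\mathcal S$ be the closure of the union of the supports of the vectors $x(t)$. Let $\Phi(\xi,x)=k(\xi)'x-\varphi(\xi)$, where $k,\varphi$ are $C^2$ on an open set $\Xi$. Suppose that $\Phi$ attains its maximum on $\Xi\times\mathcal S$ at $(\xi^*,x^*)$. Then for each direction $e$ there is a vector $z$, $|z|\le\bar z$, such that at this point $\sigma=Cx^*+Dz$ satisfies
\begin{equation}\label{tang}
k'\sigma=0,\qquad \Delta(z):=k'(Fx^*+Gz)+\sigma'k_\xi e+\tfrac12e'\Phi_{\xi\xi}e\le0 .
\end{equation}
\end{lemma}

\emph{Proof.} Fix $\theta\in\RR$. Choose times $t_j$ for which the event $|x(t_j)-x^*|\le1/j$ has positive probability. Condition on this event, and give $w$ the drift $\theta$ on $[t_j,t_j+\tau]$ by Girsanov's theorem. Put $\xi(t)=\xi^*+e\chi(w(t)-w(t_j))$. Here $\chi$ is smooth with compact support, equals the identity near $0$, and is small enough to keep $\xi(t)$ in $\Xi$.

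The expected increment of $\Phi(\xi(t),x(t))$ on this interval is at most $c/j$. Its It\^o drift is affine in $z$, and $\Phi_\xi(\xi^*,x^*)=0$. Divide by $\tau$, let $j\to\infty$, and then let $\tau\to0$. A limit point $z_\theta$ of the averaged controls satisfies
\[
\Delta(z_\theta)+\theta k'(Cx^*+Dz_\theta)\le0 .
\]
Consider the compact convex set $\{(k'(Cx^*+Dz),\Delta(z)):|z|\le\bar z\}$. If it missed the ray $\{0\}\times(-\infty,0]$, strict separation would give a $\theta$ contradicting the last inequality. \done

\section{Solvability of Finite-Gain LQ Control}

Put
\[
\cK=\ker D',\qquad \cO=\ker D'\cap\ker C' .
\]
For $p\in\cK$ the control does not enter the noise of $p'x$, and for $p\in\cO$ this noise vanishes.

\subsection{The Initial Test}

\begin{definition}
A subspace $N\subseteq\RR^n$ is \emph{saturated} if it has the following two properties.
\begin{itemize}
\item[(S1)] If $l\in\cK_\CC$, $\operatorname{Re}\zeta\ne0$ and $(C'-\zeta I)l\in N_\CC$, then $l\in N_\CC$.
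\item[(S2)] If $o\in\cO$, $l\in\cK$ and $o+C'l\in N$, then $o\in N$.
\end{itemize}
\end{definition}

The smallest saturated subspace containing a set $\Sigma$ is denoted by $\sat\Sigma$. It is obtained from the span of $\Sigma$ by adjoining $\operatorname{Re}l,\operatorname{Im}l$ in (S1), or $o$ in (S2), at most $n$ times.

The initial test asks that $\{0\}$ be saturated. Under Assumption \ref{a2}, this says that the largest $C'$-invariant subspace of $\cK$ is $\cO$. Indeed, (S1) excludes eigenvalues off the imaginary axis on that subspace, and (S2) excludes nontrivial Jordan blocks at zero.

\subsection{The $j$th Layer}

Let $\Sigma$ be a cone and $N=\sat\Sigma$. A nonzero $p$ has type I if $p\notin\cK$, type II if $p\in\cK\setminus\cO$, and type III if $p\in\cO$. A nonzero $p\in\Sigma$ is \emph{ordinary} if:
\begin{itemize}
\item $\Sigma$ is a $C^2$ manifold near $p$, with tangent space $\cT_p$ (which contains $p$);
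\item each of the subspaces $\cK$, $\{k\in\cK:C'k\in N\}$ and $\cO$ either contains or misses a neighborhood of $p$ in $\Sigma$;
\item $C'p\notin\cT_p$ when $p$ has type II.
\end{itemize}

\begin{definition}
An ordinary point $p$ is \emph{blocked} if
\begin{equation}\label{block}
G'p+D'q=0,\qquad F'p+C'q\in N
\end{equation}
for some $q$ of the following form:
\begin{equation}\label{types}
\begin{array}{ll}
\text{type I:}& q\in\cT_p;\\[1mm]
\text{type II:}& q=\theta p+\beta\tau+\frac12(\beta^2-1)C'p,\quad \theta,\beta\in\RR,\ \tau\in\cT_p;\\[1mm]
\text{type III:}& q\in\RR^n .
\end{array}
\end{equation}
The cone is \emph{self-blocking} if its blocked points are dense in $\Sigma\setminus\{0\}$.
\end{definition}

The layers are $\Sigma_0=\RR^n$ and
\begin{equation}\label{layers}
\Sigma_{j+1}=\{0\}\cup\overline{\{p\in\Sigma_j\setminus\{0\}:\ p\text{ is blocked or is not ordinary in }\Sigma_j\}} .
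\end{equation}
By (F1) they are cones, and they can be computed exactly for rational data.

\begin{lemma}\label{stop}
If Assumption \ref{a2} holds and $\{0\}$ is saturated, then $\Sigma_*:=\Sigma_{n(n+1)/2}$ is self-blocking.
\end{lemma}

\emph{Proof.} Ordinary points are open and dense in $\Sigma_j\setminus\{0\}$. By (F2), only the third requirement needs attention. If $C'p\in\cT_p$ on an open piece contained in $\cK$, then $e^{sC'}p$ stays in that piece for small $s$. Thus $D'e^{sC'}p\equiv0$ and $p\in\cO$, so the piece is not of type II.

Let $\mathcal B_j$ be the relative interior of the blocked set in $\Sigma_j$, and put $\mathcal Y_j=\Sigma_j\setminus(\overline{\mathcal B_j}\cup\{0\})$. If $\mathcal Y_j$ is empty, then $\Sigma_j$ is self-blocking and the sequence is constant from $j$ on. In any case, $\Sigma_{j+1}\cap\mathcal Y_j$ is nowhere dense in $\mathcal Y_j$.

If $\sat\Sigma_{j+1}=\sat\Sigma_j$, then $\mathcal B_j\subseteq\mathcal B_{j+1}$. Hence $\mathcal Y_{j+1}\subseteq\Sigma_{j+1}\cap\mathcal Y_j$, and the dimension drops. A nonempty $\mathcal Y_j$ has dimension at least one. So if $\dim\sat\Sigma_j=d$, then within $d$ steps either the sequence stops or $\dim\sat\Sigma_j$ decreases. Summing over $d\le n$ gives the bound. \done

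\subsection{The Main Result}

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, the following statements are equivalent.
\begin{enumerate}
\item The LQ problem is finite-gain solvable.
\item Every $x_0$ has an optimal control with $|u(t)|\le c(1+|x(t)|)$ for some deterministic $c$.
\item For each $\lambda>0$ there are a constant $c$ and a Lipschitz feedback $z=\phi(x)$, $\phi(0)=0$, under which all solutions of (\ref{last}) satisfy $|x(t)|\le ce^{-\lambda(t-t_0)}|x_0|$ almost surely.
\item The subspace $\{0\}$ is saturated and $\Sigma_*=\{0\}$.
\end{enumerate}
If they hold, the optimal feedback can be chosen so that
\begin{equation}\label{modulus}
|f(t,x)-f(t,y)|\le c|x-y|\log^a(1/|x-y|),\qquad 0<|x-y|\le\tfrac12 ,
\end{equation}
and so that $|x(t)|+|u(t)|\le ce^{-c_0/(T-t)}|x_0|$ almost surely for $|x_0|\le r$, with $c_0>0$. If they fail, the initial states that have an optimal control as in 2) lie in a proper subspace.
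\end{theorem}

The proof occupies Sections IV and V. When the control can cancel the noise, the test reduces to linear algebra.

\begin{corollary}\label{matched}
Let Assumption \ref{a1} hold and $Range(C)\subseteq Range(D)$. Put $L_0=\RR^n$ and $O_0=\cO$. Let $L_{j+1}$ consist of the $p\in L_j$ that satisfy (\ref{block}) with $N=L_j+O_j$ and some $q\in L_j$. Define $O_{j+1}$ in the same way, with $p\in O_j$ and $q\in\RR^n$. The problem is finite-gain solvable if and only if both sequences reach $\{0\}$. In particular, if $D$ has full row rank, finite-gain solvability is equivalent to open-loop solvability.
\end{corollary}

\emph{Proof.} Here $\cK=\cO$. So Assumption \ref{a2} holds, all subspaces are saturated, and type II does not occur. The union of the two limit subspaces is self-blocking. If it is nonzero, Lemma \ref{bounded} and Theorem \ref{nec} below exclude finite-gain solvability.

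Conversely, let $L$ and $O$ be the spans of the ordinary points of $\Sigma_*$ of types I and III. The tangent spaces at points of type I lie in $L$. By linearity, the pair $(L,O)$ is unchanged by the recursion, so it is contained in the limit pair. If the latter vanishes, then $\Sigma_*=\{0\}$. For $D$ of full row rank, $\cO=\{0\}$ and the recursion is that of Lemma \ref{ltwo}. \done

\begin{remark}
If $M>0$ in Assumption \ref{a1} is weakened to $M\ge0$, then (\ref{opt}) still implies optimality. Condition 4) therefore remains sufficient.
\end{remark}

\section{Obstruction to Bounded Open-Loop Solutions}

\begin{theorem}\label{nec}
Let $\Sigma$ be a self-blocking cone, possibly $\{0\}$, and let $N=\sat\Sigma$. There is $\kappa>0$ such that $x_0\perp N$ for every solution of (\ref{last}) on $[t_0,\infty)$ with $e^{\kappa t}(x,z)$ essentially bounded.
\end{theorem}

\emph{Proof.} We apply Lemma \ref{maxp} to $e^{\kappa(t-t_0)}(x,z)$, which solves (\ref{last}) with $F+\kappa I$ in place of $F$. Let $\mathcal S$ be its set of supports, and put $\|k\|=\max_{x\in\mathcal S}|k'x|$ for $k\in\CC^n$. The constants $c_1,c_2,c_3$ below depend neither on $\kappa$ nor on the solution.

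\emph{Step 1: Saturation.} Let $l\in\cK_\CC$. After a change of phase, $l'x^*=\|l\|$ for some $x^*\in\mathcal S$. This point maximizes $(\operatorname{Re}l)'x$, so (\ref{tang}) gives $\operatorname{Re}(l'Cx^*)=0$. Therefore
\[
|\operatorname{Re}\zeta|\,\|l\|\le\|(C'-\zeta I)l\| .
\]
Next let $o\in\cO$, $l\in\cK$ and $s>0$. At a maximizer of $|(o+sl)'x|$, (\ref{tang}) gives $l'Cx=0$. Hence $\|o+sl\|\le\|o+C'l\|+s\|l\|$, and $s\to0$ yields $\|o\|\le\|o+C'l\|$.

Consequently, for any fixed finite family $(p_i)$ with the same span as $\Sigma$,
\begin{equation}\label{satbound}
\max_{x\in\mathcal S}|\Pi_Nx|\le c_1\max_i\|p_i\| .
\end{equation}
If $\Sigma=\{0\}$, the right side is zero and the theorem follows.

\emph{Step 2: Localization.} By (F1) and (F2), we can choose the $p_i$ so that near each of them all points of $\Sigma$ are blocked, have the same type, and have continuous data in (\ref{types}). Let $\pi_i(y)$, $|y|\le1$, be $C^2$ charts of compact neighborhoods of this kind, with $\pi_i(0)=p_i$. Put
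\[
c_2=c_1\max_{i,y}|\pi_i(y)|,\qquad \epsilon=\max_{i,y}\frac{\|\pi_i(y)\|}{1+c_2|y|^2}.
\]
By (\ref{satbound}), $|\Pi_Nx|\le c_1\epsilon$ on $\mathcal S$. It suffices to prove that $\epsilon=0$.

Suppose that $\epsilon>0$. For some chart $\pi=\pm\pi_i$, the function
\[
\Phi_0(y,x)=\pi(y)'x-\epsilon(1+c_2|y|^2)
\]
has maximum zero. By the choice of $c_2$, all its maximizers have $|y|<1$. They also satisfy $\pi(y)'x\ge\epsilon$.

Write $p=\pi(y)$, and let $q$ be the corresponding vector in (\ref{block}). The derivatives of $\pi$ lie in $N$. So for $x\in\mathcal S$, any $z$, and $\sigma=Cx+Dz$,
\begin{equation}\label{small}
(\Phi_0)_{yy}=O(\epsilon),\qquad p'(Fx+Gz)+q'\sigma=(F'p+C'q)'x=O(\epsilon).
\end{equation}
All terms written $O(\epsilon)$ have constants independent of $\kappa$ and of the solution. We show for each type that $\kappa\epsilon\le c_3\epsilon$. This is a contradiction for $\kappa>c_3$.

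\emph{Step 3: Types I and III.} For type I, apply Lemma \ref{maxp} to $\Phi_0$ with $\pi_ye=q$. This gives
\[
\kappa p'x+p'(Fx+Gz)+q'\sigma\le O(\epsilon),
\]
and (\ref{small}) applies.

For type III, maximize $\Phi_0+s\,q(y)'x$ for a small $s>0$. Freeze $y$ at a maximizer and apply Lemma \ref{maxp} with $k=p+sq$ and $e=0$. Since $p'\sigma=0$, we get $q'\sigma=0$ and $\kappa p'x+p'(Fx+Gz)\le O(s)$. As $s\to0$, the maximizers approach those of $\Phi_0$, and (\ref{small}) applies again.

\emph{Step 4: Type II.} Introduce a further variable $|s|\le1$, a large number $\Lambda$, and
\[
\Phi(y,s,x)=\Phi_0(y,x)+s\,p'Cx-\psi(s),\qquad \psi(s)=s^2(\Lambda+\epsilon\log|s|),\quad\psi(0)=0 .
\]
As $\Lambda\to\infty$, we have $\min\psi\to0$. Thus the maximizers of $\Phi$ have $s\to0$, and their components $(y,x)$ approach the maximizers of $\Phi_0$. No maximizer has $s=0$, because $\psi<0$ on both sides of zero. Lemma \ref{maxp} therefore applies, with $\xi=(y,s)$ and $k=p+sC'p$. We take $e=(e_1,\beta-1)$, where $\pi_ye_1=\tau$ and $\beta,\tau$ come from (\ref{types}).

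Since $p,\tau\in\cK$, we have $p'\sigma=p'Cx$ and $\tau'\sigma=\tau'Cx$. The relations $\Phi_s=0$ and $k'\sigma=0$ give
\[
\psi'(s)=p'\sigma=-s\,p'C\sigma,\qquad \psi''(s)=\frac{\psi'(s)}s+2\epsilon=-p'C\sigma+2\epsilon ,
\]
where primes on $\psi$ denote derivatives. In particular, $p'\sigma=O(s)$. Hence
\begin{align*}
\sigma'k_\xi e+\tfrac12e'\Phi_{\xi\xi}e
&=\tau'\sigma+(\beta-1)p'C\sigma+(\beta-1)\tau'Cx-\tfrac12(\beta-1)^2\psi''(s)+O(\epsilon)+O(s)\\
&=\beta\tau'\sigma+\tfrac12(\beta^2-1)p'C\sigma+O(\epsilon)+O(s)\\
&=q'\sigma+O(\epsilon)+O(s).
\end{align*}
Now use (\ref{tang}) and (\ref{small}), and let $\Lambda\to\infty$ with $\kappa$ fixed. \done

\begin{remark}
For type II, the control reaches the noise of $p'x$ only through a double stochastic integral. Almost sure constraints on such integrals were studied, by other means, in \cite{cst}.
\end{remark}

\section{Closed-Loop Solutions}

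In this section Assumption \ref{a2} and condition 4) of Theorem \ref{main} are in force. The test is invariant under changes of coordinates and under substitutions $z\mapsto Kx+z$. Indeed, such a substitution changes neither $C'$ on $\cK$ nor the vector $F'p+C'q$ in (\ref{block}).

By the initial test, the Kalman decomposition of $(C,D)$ is
\[
C=\begin{bmatrix}C_{11}&C_{12}\\0&0\end{bmatrix},\qquad D=\begin{bmatrix}D_1\\0\end{bmatrix},
\]
with $(C_{11},D_1)$ controllable. Assign to $C_{11}$ distinct eigenvalues in $i\mathbb Z$. Since $[C_{11}\ D_1]$ is onto, a feedback and a change of basis remove $C_{12}$. We may thus assume that
\begin{equation}\label{normal}
C'=-C,\qquad e^{2\pi C}=I,\qquad (C,D)\text{ is controllable on }\cO^\perp .
\end{equation}

An \emph{arc} is a solution of the deterministic equation
\[
\dot X(s)=CX(s)+DU(s)
\]
with bounded $U$, and a \emph{loop} is a periodic arc. The component $\Pi_\cO X$ is constant along an arc. Where $U$ is smooth, we define the \emph{drift}
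\[
b=FX+GU-\tfrac12\ddot X .
\]
The process $X(w(t))$ has the diffusion prescribed by (\ref{last}) for $z=U(w(t))$, and $b$ is the difference between the prescribed drift and its own. We will build a Lyapunov function by averaging loops whose drift points inward where they are outermost.

\subsection{Construction of the Loops}

\begin{lemma}\label{long}
Let $N$ be saturated. There is $a$ such that, for small $\epsilon>0$, each $v\in N^\perp$ with $|v|\le1$, and each integer $\ell\ge\epsilon^{-a}$, some loop $(Z,U)$ of period $2\pi\ell$ satisfies
\[
Z(0)=v,\qquad|\Pi_NZ|\le\epsilon,\qquad|Z|+|U|\le\epsilon^{-a}.
\]
\end{lemma}

\emph{Proof.} For real $\omega$, let $\mathcal E_\omega=\{\xi\in\CC^n:(C-i\omega I)\xi\in Range(D)_\CC\}$. We claim that a real vector $k$ belongs to $N$ if $|k'\xi|\le|\Pi_N\xi|$ on every $\mathcal E_\omega$.

The annihilator of $\mathcal E_\omega$ is $(C'-i\omega I)\cK_\CC$, so
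\begin{equation}\label{dom}
k=n_\omega+(C'-i\omega I)l_\omega,\qquad n_\omega\in N_\CC,\quad|n_\omega|\le1,\quad l_\omega\in\cK_\CC .
\end{equation}
By (\ref{normal}) and the Hautus test, for $\omega\ne0$,
\begin{equation}\label{lbound}
|\Pi_\cO l_\omega|\le c/|\omega|,\qquad|\Pi_{\cO^\perp}l_\omega|\le c/(1+|\omega|).
\end{equation}
Let $L=\{l\in\cK\cap N:C'l\in N\}$. The pencil $\Pi_{N^\perp}(C'-\zeta I)$ vanishes on $L$. By (S1), it is injective on $(\cK\cap L^\perp)_\CC$ for $\operatorname{Re}\zeta\ne0$. By (\ref{dom}), the equation
\[
\Pi_{N^\perp}k=\Pi_{N^\perp}(C'-\zeta I)l(\zeta)
\]
is solvable in that space for every imaginary $\zeta$. It therefore has a unique rational solution, with no poles off the imaginary axis. For all but finitely many $\omega$ we have $l(i\omega)=\Pi_{L^\perp}l_\omega$.

By (\ref{lbound}), $\zeta l(\zeta)$ has no pole, even at infinity, so it is a constant $l_0$. Letting $\omega\to0$ shows that $l_0\in(\cO+L)_\CC$. Letting $\zeta\to\infty$ gives $\Pi_{N^\perp}k=-\Pi_{N^\perp}l_0$. Thus $k\in\cO+N$. Also $k\in N+C'\cK$, by (\ref{dom}) at $\omega=0$. Now (S2) proves the claim.

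By the bipolar theorem, $N^\perp$ lies in the closure of the convex hull of
\[
\{\operatorname{Re}\xi:\ \omega\in\RR,\ \xi\in\mathcal E_\omega,\ |\Pi_N\xi|\le1\}.
\]
This hull is symmetric, so it contains $N^\perp$ itself. By Carath\'eodory's theorem, each vector of a fixed basis of $N^\perp$ equals $\sum_{j=0}^{n}\operatorname{Re}\xi_j$, with $\xi_j\in\mathcal E_{\omega_j}$ and $\sum_j|\Pi_N\xi_j|\le\epsilon$. By (F3), we may take $|\xi_j|,|\omega_j|\le\epsilon^{-a}$.

Move each nonzero $\omega_j$ to a nearest point of $\ell^{-1}\mathbb Z$. The corresponding $\xi_j$ lies in $\cO^\perp_\CC$, where $[C-i\omega I\ \ D]$ has a right inverse bounded uniformly in $\omega$. So $\xi_j$ needs a correction of size only $O(|\xi_j|/\ell)$. Then $\sum_j\operatorname{Re}(\xi_je^{i\omega_js})$ is a loop. Its small error at $s=0$ is removed by adding a loop $e^{sC}x$. Taking linear combinations and rescaling $\epsilon$ proves the lemma. \done

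Fix a layer $\Sigma=\Sigma_j$, with $N=\sat\Sigma$, and put
\[
S_\Lambda=\{p\in\Sigma:\ |p|=1,\ \operatorname{dist}(p,\Sigma_{j+1})\ge1/\Lambda\}.
\]
This compact set consists of ordinary points that are not blocked. A quantity is \emph{moderate} if it is at most $\Lambda^a$ for large $\Lambda$, uniformly in $p\in S_\Lambda$. By compactness and (F3), a semialgebraic function of $(p,\Lambda)$ is moderate if it is locally bounded in $p\in S_\Lambda$ for each $\Lambda$.

\begin{lemma}\label{loop}
For large $\Lambda$ there is $\eta\in(0,1/2]$, with $1/\eta$ moderate, such that each $p\in S_\Lambda$ has a smooth loop with the following properties. Its period is at least one, and its period, $|X|$, $|U|$ and $|b|$ are moderate. Moreover, $p'X(0)\ge1-\eta/16$, and for all $s$ and all unit $k\in\Sigma$,
\begin{equation}\label{good}
k'X(s)\le2,\qquad k'X(s)\ge1-\eta\ \Longrightarrow\ k'b(s)\le-\Lambda .
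\end{equation}
\end{lemma}

\emph{Proof.} Throughout, $k$ is a unit vector of $\Sigma$, $d=|k-p|$, and $\cT=\cT_p$.

Let $p$ have type III. As $p$ is not blocked, the form $p'(Fv+Gz)$ does not vanish on $\{(v,z):v\in N^\perp,\ Cv+Dz=0\}$. Choose such a pair with $p'(F(p+v)+Gz)<-2\Lambda$. It also works at nearby points, so it can be taken of moderate size. The constant loop $X=p+v$, $U=z$ has $k'X=1-d^2/2$. It satisfies (\ref{good}) when $\eta$ is a sufficiently high power of $1/\Lambda$.

From now on, $p$ has type I or II.

\emph{Step 1: A reference arc.} There is a moderate $\Lambda_1$ such that $|\Pi_{\cT^\perp}k|\le\Lambda_1d^2$ and $|\Pi_{\cO^\perp}p|\ge1/\Lambda_1$. We may also require $|D'p|\ge1/\Lambda_1$ for type I, and $|\Pi_{\cT^\perp}Cp|\ge1/\Lambda_1$ for type II.

Let $X_0$ be the arc on $[-1,1]$ with $X_0(0)=p$ and $U=-sD'X_0$. Then
\begin{equation}\label{damp}
1-|X_0(s)|^2=2\int_0^s\tau|D'X_0(\tau)|^2d\tau\ge c|s|^a/\Lambda_1^2 .
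\end{equation}
To see the inequality, regard the integral as a quadratic form in $\Pi_{\cO^\perp}p$. It is analytic in $s$, and it is positive definite for $s\ne0$ by (\ref{normal}). Its determinant therefore vanishes to finite order at $0$.

We claim that, with $\varrho$ a suitable integer power of $1/\Lambda$,
\begin{equation}\label{dip}
k'X_0(s)\le1-4\varrho(d^2+s^2),\qquad|s|\le1 .
\end{equation}
We have $2(1-k'X_0)=|k-X_0|^2+1-|X_0|^2$ and $d\le|k-X_0|+c|s|$. So it suffices to bound $1-k'X_0$ below by $s^2$ divided by a moderate number. For $|s|\ge c\Lambda_1^{-2}$, with $c$ small, this follows from (\ref{damp}). For smaller $s$ and type I, the identity in (\ref{damp}) gives $1-|X_0|^2\ge s^2/(4\Lambda_1^2)$. For smaller $s$ and type II, either $|k-X_0|\ge|s|$, or $d=O(|s|)$ and
\[
|\Pi_{\cT^\perp}(X_0-k)|\ge|s|/\Lambda_1-O(\Lambda_1s^2)\ge|s|/(2\Lambda_1).
\]
This proves (\ref{dip}).

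\emph{Step 2: Use of the test.} For $v\in N^\perp$ and control vectors $z_0,z_1$, write $\sigma=Cv+Dz_0$ and $\alpha=C\sigma+Dz_1$. We claim that they can be chosen with
\begin{equation}\label{jet}
p'\sigma=0,\qquad p'\alpha+\frac{|\Pi_\cT\sigma|^2}{2\varrho}<2\varrho,\qquad p'\big(Fv+Gz_0-\tfrac12\alpha\big)<-2\Lambda .
\end{equation}
Otherwise the last form is bounded below under the first two constraints. This convex program is strictly feasible at the origin. So there is a multiplier $\mu\ge0$ such that
\[
p'(Fv+Gz_0)+(\mu-\tfrac12)p'\alpha+\mu|\Pi_\cT\sigma|^2/(2\varrho)
\]
is bounded below on $\{p'\sigma=0\}$.

If $\mu>0$, the linear part vanishes on $\{\Pi_\cT\sigma=0\}$, so it equals $-\tau'\sigma$ for some $\tau\in\cT$. If $\mu=0$, the same holds with $\tau\in\RR p$. The coefficient of $z_1$ gives $(\mu-\frac12)D'p=0$. The coefficients of $z_0$ and $v$ show that
\[
q=\tau+(\mu-\tfrac12)C'p
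\]
satisfies (\ref{block}). For type I, $\mu=1/2$ and $q\in\cT$. For type II, $q$ has the form (\ref{types}) with $\beta=\sqrt{2\mu}$. Thus $p$ is blocked, a contradiction.

By the definition of ordinary points, the linear constraint $p'\sigma=0$ has locally constant rank, and $\cT_p$ varies continuously. A solution of (\ref{jet}) can therefore be perturbed to nearby points. So there are solutions of moderate size $\Lambda_2$.

\emph{Step 3: A perturbation.} Let $0<s_0<1$, and let $\bar s$ be the projection of $s$ onto $[-s_0,s_0]$. Define $Y$ on $[-s_0,s_0]$ by requiring that $Y(0)=0$ and that $v+Y$ be an arc with control $z_0+sz_1$. For $s_0\le|s|\le1$, continue $Y$ itself as an arc, with control $\bar sz_1$. Taylor's formula gives
\[
Y(s)=\bar s\sigma+g(s)\alpha+O(\Lambda_2s_0s^2),\qquad g(s)=\bar ss-\tfrac12\bar s^2 .
\]
Here $\bar s^2/2\le g(s)\le\min(s^2/2,s_0|s|)$. Since $p'\sigma=0$, we have $|k'\sigma|\le d|\Pi_\cT\sigma|+O(\Lambda_1\Lambda_2d^2)$. Hence
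\[
k'Y(s)\le\varrho d^2+g(s)\Big(p'\alpha+\frac{|\Pi_\cT\sigma|^2}{2\varrho}\Big)+O(s_0\Lambda_1\Lambda_2)(d^2+s^2).
\]
Take $s_0$ to be a sufficiently high power of $1/\Lambda$. Then (\ref{dip}) and (\ref{jet}) give
\begin{equation}\label{dip2}
k'(X_0+Y)(s)\le1-2\varrho(d^2+s^2),\qquad|s|\le1 .
\end{equation}

\emph{Step 4: Closing the loop.} We have $Y=O(\Lambda_2s_0)$. By (\ref{damp}), after decreasing $s_0$, the points $(X_0+Y)(\pm1)$ have norm at most $1-3\varrho s_0^2$. Both have the $\cO$-component $\Pi_\cO p$.

Run forward from the point at $s=1$ with $U=-D'X$, and backward from the point at $s=-1$ with $U=D'X$. The norms do not increase, and by (\ref{normal}) both arcs converge exponentially to $\Pi_\cO p$. By controllability they can be joined inside the ball of radius $1-2\varrho s_0^2$, with any total length above a moderate bound.

This produces an arc from $(X_0+Y)(s_0)$ to $(X_0+Y)(-s_0)$ on which $k'X\le1-2\varrho s_0^2$. Give it the length $2\pi\ell$, where $\ell$ is a large moderate integer. Add to it a scaled loop $Z$ from Lemma \ref{long}, which starts and ends at $v$ and has $|\Pi_NZ|\le\varrho s_0^2$. The sum joins the two ends of the central arc $X_0+v+Y$, $|s|\le s_0$, and so forms a loop $X$.

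We have $p'X(0)=1$. Off the central arc, $k'X\le1-\varrho s_0^2$. On the central arc, $k'X$ obeys the bound (\ref{dip2}), since $k'v=0$.

\emph{Step 5: The drift.} The drift of $X_0$ is bounded independently of $\Lambda$. So (\ref{jet}) gives $p'b(0)\le-\Lambda-1$ for large $\Lambda$. On the central arc, $b$ and $\dot b$ are moderate. Hence there is $s_1<s_0$, with $1/s_1$ moderate, such that $k'b(s)\le-\Lambda$ whenever $d,|s|\le s_1$.

Choose $\eta\le\varrho s_1^2/4$, common to all three types. Then $k'X(s)\ge1-2\eta$ implies that $s$ is on the central arc and $d,|s|\le s_1/2$. Finally, convolve $(X,U)$ with a smooth probability kernel of moderate inverse width. Take the width below $s_1/2$, and small enough that $X$ changes by at most $\eta/16$. The result is a smooth loop with all the stated properties. \done

\subsection{Construction of the Lyapunov Function}

A \emph{gauge} is a triple $(h,z,\delta)$ of functions of $k\in\RR^n$, smooth away from the origin. The function $h$ is a norm, and $z,\delta$ are positively homogeneous of degrees $0$ and $1$. For each $k\ne0$, we require a $C^2$ curve $X_k$ such that
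\begin{equation}\label{gauge}
\begin{gathered}
l'X_k(s)\le h(l)\ \text{ for all }l,s,\qquad X_k(0)=\nabla h(k),\qquad \dot X_k(0)=CX_k(0)+Dz(k),\\
\delta(k)=k'\big(FX_k(0)+Gz(k)-\tfrac12\ddot X_k(0)\big).
\end{gathered}
\end{equation}
Its \emph{size} is a bound, on the unit sphere, for $h,z,\delta$, their first derivatives, and $\nabla^2h$. Positive linear combinations of gauges are gauges. The Euclidean norm gives a gauge, with $z=0$ and $X_k=e^{sC}k/|k|$.

\begin{lemma}\label{onelayer}
For large $\Lambda$ there is a gauge of moderate size with $h\le3$ and $\delta\le c_4$ at the unit vectors of $\Sigma$, and with $\delta\le1-\Lambda/5$ on $S_\Lambda$. The constant $c_4$ is independent of $\Lambda$.
\end{lemma}

\emph{Proof.} Take the loops of Lemma \ref{loop} for $p$ in a finite net of $S_\Lambda$. Add the rotation loops $(1-\eta/2)e^{sC}p$ for $p$ in an $\eta/8$-net of the unit sphere. Their drifts are bounded by a fixed constant $c$. Regard $X,U,b$ as functions on the disjoint union $\Omega$ of the period circles, with Lebesgue measure.

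Put $m(k)=\max_\Omega|k'X|$ for unit $k$. With moderately many loops we achieve $m\ge1-5\eta/8$ everywhere and $m\ge1-\eta/8$ on $S_\Lambda$. Also $m\le2$ on $\Sigma$. For an integer $\nu$, define
\[
h(k)=\Big(\int_\Omega(k'X)^{2\nu}\Big)^{1/(2\nu)},\quad \rho_k=\Big(\frac{k'X}{h(k)}\Big)^{2\nu-1},\quad z(k)=\int_\Omega\rho_kU,\quad \delta(k)=\int_\Omega\rho_k\,k'b .
\]
By H\"older's inequality and translation invariance, the curves $X_k(s)=\int_\Omega\rho_k(\cdot)X(\cdot+s)$ satisfy (\ref{gauge}).

The measure of $\Omega$ is moderate. The set where $|k'X|\ge m(k)-\eta/32$ has measure at least $\Lambda^{-a}$, because $\dot X$ is moderate. Let $\nu$ be of the order of a sufficiently high power of $\Lambda$. Then $h\ge1/2$ on the sphere, and $m-\eta/16\le h\le3$ at the unit vectors of $\Sigma$. The size of the gauge is moderate, since $\int_\Omega|k'X/h|^i\le1+|\Omega|$ for $0\le i\le2\nu$.

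Let $k\in\Sigma$ be a unit vector, and let $\Omega_k=\{|k'X|\ge m(k)-\eta/8\}$. Outside $\Omega_k$ we have $|\rho_k|\le(1-\eta/32)^{2\nu-1}$. By increasing the power in $\nu$, we get
\[
\int_{\Omega\setminus\Omega_k}|\rho_k|(|X|+|b|)\le1/10 .
\]
On $\Omega_k$ we have $1-\eta\le|k'X|\le2$. Since $\int_\Omega|\rho_k||k'X|=h(k)$, it follows that $1/5\le\int_{\Omega_k}|\rho_k|\le6$.

At points of $\Omega_k$ on the loops of Lemma \ref{loop}, (\ref{good}) applied to $\pm k$ gives $\rho_kk'b\le-\Lambda|\rho_k|$. On the rotation loops, $\rho_kk'b\le c|\rho_k|$. Thus $\delta(k)\le6c+1=:c_4$. If $k\in S_\Lambda$, then $|k'X|\ge1-\eta/4$ on $\Omega_k$. In that case $\Omega_k$ misses the rotation loops, and $\delta(k)\le1-\Lambda/5$. \done

\begin{lemma}\label{alllayers}
For large $\lambda$ there is a gauge of size at most $\lambda^a$ such that $h-|\cdot|$ is convex and $\delta\le-\lambda h$ everywhere.
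\end{lemma}

\emph{Proof.} We show, by descending induction on $j$, that $\delta+\lambda h\le-1$ can be achieved at the unit vectors of $\Sigma_j$. For $\Sigma_*=\{0\}$, take the Euclidean gauge.

Suppose that a gauge of size $\lambda^a$ works for $\Sigma_{j+1}$. Let $\Lambda$ be a sufficiently high power of $\lambda$. Then $\delta+\lambda h\le-1/2$ at the unit vectors of $\Sigma_j\setminus S_\Lambda$, since they are within $2/\Lambda$ of unit vectors of $\Sigma_{j+1}$.

Add the gauge of Lemma \ref{onelayer}, multiplied by $1/(4c_4+12\lambda)$. At these vectors we then have $\delta+\lambda h\le-1/4$. On $S_\Lambda$ the same bound holds, because $\Lambda/(20c_4+60\lambda)$ dominates the other terms. Multiplying the sum by four completes the induction. \done

Let $W(x)=\max\{k'x:h(k)\le1\}$ be the dual norm of such a gauge. At a unit vector $k$,
\[
\nabla^2(h^2/2)\ge\nabla h\nabla h'+I-kk'\ge\lambda^{-a}I ,
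\]
where the last inequality uses $k'\nabla h=h\ge1$ and the bound on the size. Hence the map $k\mapsto h(k)\nabla h(k)$ has a Lipschitz inverse $k(x)=W(x)\nabla W(x)$, which is smooth away from the origin. Define
\begin{equation}\label{fb}
\phi(x)=h(k(x))\,z(k(x)),\qquad\phi(0)=0 .
\end{equation}
Its Lipschitz constant is at most $\lambda^a$.

Let $W(x)=1$ and $k=\nabla W(x)$. Then $h(k)=1$ and $X_k(0)=x$. By (\ref{gauge}), $W(X_k(s))$ is maximal at $s=0$. So $\sigma=Cx+D\phi(x)$ satisfies $k'\sigma=0$ and $\sigma'\nabla^2W\sigma\le-k'\ddot X_k(0)$. By homogeneity, for all $x\ne0$,
\begin{equation}\label{lyap}
\nabla W'\sigma=0,\qquad \nabla W'(Fx+G\phi)+\tfrac12\sigma'\nabla^2W\sigma\le-\lambda W .
\end{equation}
Thus $W(x(t))$ has no martingale part, and it decays at the rate $\lambda$ on almost every path.

\subsection{Proof of Theorem \ref{main}}

``Necessity.'' Clearly 1) implies 2). Suppose that 4) fails. If $\{0\}$ is not saturated, take $\Sigma=\{0\}$. Otherwise take $\Sigma=\Sigma_*$, which is self-blocking by Lemma \ref{stop}. In both cases $N=\sat\Sigma\ne\{0\}$.

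By (\ref{opt}) and Lemma \ref{bounded}, an optimal control as in 2) gives a bounded solution of (\ref{last}), which we extend by zero after $T$. Theorem \ref{nec} gives $x_0\perp N$. This contradicts 2) and proves the last assertion of the theorem. The same theorem contradicts 3) for $\lambda\ge\kappa$.

``Sufficiency.'' Assume 4). Then (\ref{fb}) and (\ref{lyap}) give 3). To obtain 1), we increase the rate on shrinking intervals. This device is used in \cite{cn}, and it is combined with semialgebraic growth bounds in \cite{lw}. Here we also interpolate the gauges, which makes the feedback continuous in time while preserving tangency.

Put $t_j=T-2^{-j}(T-t_0)$ and $\lambda_j=4^j\lambda_0$, with $\lambda_0$ large. Multiply the gauges of Lemma \ref{alllayers} for the rates $\lambda_j$ by constants, so that their norms satisfy
\[
|k|\le h_j(k)\le h_{j+1}(k)\le2^{a(j+1)^2}|k| .
\]
On $[t_j,t_{j+1}]$, interpolate linearly between the $j$th and the $(j+1)$st gauge. Let $W(t,x)$ and $\phi(t,x)$ be the corresponding dual norm and feedback. Then $\partial_tW\le0$, and (\ref{lyap}) holds with the rate $\lambda_j$.

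Formula (\ref{fb}) is unchanged when a gauge is multiplied by a constant. Each interpolated gauge is a multiple of a convex combination of two gauges from Lemma \ref{alllayers}. Hence $\phi$ is continuous for $t<T$, with Lipschitz constant at most $c(T-t)^{-a}$ in $x$.

It\^o's formula gives, almost surely on $[t_j,t_{j+1}]$,
\[
|x(t)|\le2^{a(j+1)^2}\exp\Big(-\tfrac12\lambda_0(T-t_0)(2^j-1)\Big)|x_0| .
\]
Return to the original coordinates and control, and let $u=\tilde f(t,x)$ be the resulting feedback in (\ref{opt}). For suitable $c,c_0>0$,
\[
|x(t)|+|u(t)|\le ce^{-c_0/(T-t)}|x_0| .
\]
So $u$ is admissible, $x(T)=0$, and $u$ is optimal.

Let $f(t,x)$ be the projection of $\tilde f(t,x)$ onto the ball of radius $cre^{-c_0/(T-t)}$, and put $f(T,x)=0$. This feedback is bounded and continuous, and it agrees with $\tilde f$ along the trajectories with $|x_0|\le r$. These trajectories are the unique solutions, since $f$ is Lipschitz in $x$ on every $[t_0,T_1]$ with $T_1<T$. Finally,
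\[
|f(t,x)-f(t,y)|\le c\min\big\{re^{-c_0/(T-t)},\ (T-t)^{-a}|x-y|\big\}.
\]
Use the first bound when $c_0/(T-t)\ge\log(1/|x-y|)$, and the second otherwise. This gives (\ref{modulus}). \done

\section{Examples}

In each example $J=E|x(T)|^2$. Once Lemma \ref{ltwo} shows that the cost zero is attained, Assumption \ref{a1} holds with $P=0$ and $z=u$.

\emph{Example 1.} For $dx=u\,dt+x\,dw$, we have $\mathcal V_1=\{0\}$, so the problem is open-loop solvable. However, (S1) with $\zeta=1$ gives $\sat\{0\}=\RR$. No nonzero initial state has an optimal control of linear growth.

\emph{Example 2.} Consider
\[
dx_1=u_1dt+u_2dw,\qquad dx_2=u_2dt+\varepsilon u_3dw .
\]
Here $F=C=0$ and $G'p+D'q=(p_1,\ p_2+q_1,\ \varepsilon q_2)$. So $\mathcal V_2=\{0\}$ for all $\varepsilon$. For $\varepsilon\ne0$, Corollary \ref{matched} gives a finite-gain solution. For $\varepsilon=0$, the point $p=(0,1)$ has type III and satisfies (\ref{block}) with $q=(-1,0)$. Its line is self-blocking, so there is no finite-gain solution. Thus an input that can only add noise makes the infinite gain removable.

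\emph{Example 3.} Let $x_1,x_2\in\RR^d$, let $\Theta$ be an invertible $d\times d$ matrix, and consider
\[
dx_1=\Theta u_2dt+x_2dw,\qquad dx_2=u_1dt+u_2dw .
\]
The pair $(C,D)$ is controllable, $F=0$, and
\[
\cK=\{p_2=0\},\qquad C'p=(0,p_1),\qquad G'p+D'q=(p_2,\ \Theta'p_1+q_2).
\]
Thus $\mathcal V_1=\cK$ and $\mathcal V_2=\{0\}$, so the problem is open-loop solvable.

Every subspace of $\cK$ is saturated. No point with $p_2\ne0$ is blocked, so $\Sigma_1=\cK$. The nonzero points of $\Sigma_1$ are ordinary and have type II. For them, (\ref{types}) gives $q_2=\frac12(\beta^2-1)p_1$. Hence $p$ is blocked exactly when
\[
\Theta'p_1=\tfrac12(1-\beta^2)p_1\quad\text{for some real }\beta ,
\]
and in that case we can take $\theta=0$ and $\tau=0$. Therefore $\Sigma_2$ consists of $0$ and the vectors $(p_1,0)$ for which $p_1$ is an eigenvector of $\Theta'$ with a real eigenvalue at most $1/2$. This cone is self-blocking.

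By Theorem \ref{main}, the problem is finite-gain solvable if and only if $\Theta$ has no eigenvalue in $(-\infty,1/2]$. Nonreal eigenvalues cause no obstruction, whatever their real parts. For $d=1$ this is the example of Section I. Its solvable parameters form a half-line, so no finite combination of rank conditions on matrices polynomial in the data can replace the test.

\section{Conclusions}

For time-invariant irregular LQ problems with one Brownian motion that satisfy Assumptions \ref{a1} and \ref{a2}, we have given a finite test for the removal of the singular terminal gain. Either a bounded, almost Lipschitz feedback is optimal on any prescribed ball, or no control of linear growth is optimal outside a proper subspace. If the last-layer controls act on the whole diffusion, open-loop solvability implies the first alternative. With partial action, the two notions of solvability separate. The questions left open here concern time-varying last layers, necessity for singular $M$, several Brownian motions, and the removal of Assumption \ref{a2}.

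\end{document}
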